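# Karmarkar's Algorithm Needs Polynomially Many Iterations on Tall Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Karmarkar's algorithm on a Gaussian linear program for which Todd's assumption of a rotationally symmetric projected cost vector holds exactly at the first iteration. Let there be $n$ nonnegative variables, let the feasible region have dimension $n^{\alpha+o(1)}$ with $0<\alpha\le 1/3$, and fix $q>0$. With probability tending to one, the number of iterations needed for precision $2^{-q}$ is $n^{\kappa+o(1)}$, where $\kappa=\max\{0,\,1-(1-\alpha)(1-2^{-q})^{-2}\}$. This holds for exact line search and for any fixed fraction of the step to the boundary, and no choice of step sizes gives a smaller exponent. For $\alpha=1/3$ the exponent tends to $1/3$ as $q$ grows, whereas the "anticipated" number of iterations is $O(q\ln n)$.

## 1. Introduction

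This paper asks whether Todd's one-step analysis [12] predicts the number of iterations that Karmarkar's algorithm [8] really takes on a random linear program. Todd showed that a rotationally symmetric projected cost vector lets the potential function decrease by $\Omega(n/\ln n)$ with high probability. If this happened at every iteration, $O(q\ln n)$ iterations would give precision $2^{-q}$, in line with computational experience. He cautioned that no single distribution of problems need make the assumption true throughout.

We fix the natural distribution that makes it true at the start, and follow the algorithm from there. Suppose the feasible region has $n$ inequalities and dimension $n^{\alpha+o(1)}$, where $0<\alpha<1/2$. For fixed $q>0$ put

$$\kappa_q:=\max\Big\{0,\;1-\frac{1-\alpha}{(1-2^{-q})^2}\Big\},\qquad \kappa_{\max}:=\min\Big\{\alpha,\frac{1-\alpha}{2}\Big\}.\tag{1}$$

We prove that, with probability tending to one, at least $n^{\min\{\kappa_q,\kappa_{\max}\}-o(1)}$ iterations are needed. The step sizes may be chosen with full knowledge of the data, and the iterates need not stay near the central path. When $\kappa_q<\kappa_{\max}$, as is always the case for $\alpha\le1/3$, both step-size rules of [12] attain this exponent. For example, when $\alpha=1/3$ the exponent is about $0.18$ for one decimal digit and $0.32$ for two. The lower bound, and the upper bound for fixed fractions, also hold for the affine-scaling algorithm [5,1].

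Earlier lower bounds use specially constructed problems. Anstreicher [2] obtained $\Omega(\ln n)$ iterations for Karmarkar's algorithm, and Powell [11] obtained $\Omega(n)$ on a discretized circle. Todd and Ye [13] obtained $\Omega(n^{1/3})$ for long-step primal-dual methods. For random problems, upper bounds such as $O(\sqrt n\ln n)$ are known for other interior-point methods [16,3]. Dunagan, Spielman and Teng [6] remarked that it is unclear whether one-step analyses like [10] can be made rigorous. We know of no earlier polynomial lower bound for Karmarkar's algorithm on random data.

The obstacle is that the algorithm hardly notices a constraint until its slack is very small. It therefore meets the relevant constraints a few at a time. Such boundary behavior appears in constructed examples in [9,11]. Our task is to show that it is typical, and that it persists over polynomially many dependent iterations. We use leave-one-out arguments of a kind familiar in statistics (see, e.g., [7]). We apply them to an auxiliary path that does not depend on the step sizes, and then show that every run stays near this path.

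Section 2 describes the algorithm and the model. Sections 3 and 4 contain the probabilistic estimates. Section 5 derives the lower bound, and Section 6 the matching upper bound.

## 2. The Algorithm and the Random Problem

We use the canonical form

$$(P)\qquad \min\{c^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\}.$$

Here $e$ is the vector of ones, $A$ is $m\times n$, $Ae=0$, and the optimal value is zero. Let $L$ be the null space of $A$ and $X:=\mathrm{diag}(x)$. At a positive feasible $x$, Karmarkar's algorithm forms

$$u:=\text{projection of }Xc\text{ onto }X^{-1}L,\qquad \bar u:=e^Tu/n=c^Tx/n,\qquad g:=u-\bar ue.\tag{2}$$

Thus $g$ is the projected cost vector. The next iterate is the feasible point proportional to

$$X(e-\lambda g/g_{\max}),\qquad 0<\lambda<1.\tag{3}$$

Exact line search chooses $\lambda$ to minimize $f(x):=n\ln c^Tx-\sum_j\ln x_j$. The affine-scaling algorithm instead projects $Xc$ onto $X^{-1}(L\cap e^\perp)$ to get $u$, and uses (3) with $\bar u:=0$ and $g:=u$.

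A *run* of either algorithm starts at $x^0=e$ and uses arbitrary values of $\lambda$. Let $K_q$ be the first $k$ with $c^Tx^k\le2^{-q}c^Tx^0$. Both iterations commute with scaling $x$, so we may treat the iterates as rays and measure the objective by $c^Tx/e^Tx$.

Our model is as follows. The rows of $A$ are independent standard normal vectors in $e^\perp$. The vector $c$ is an independent standard normal vector plus the multiple of $e$ that makes the optimal value zero. At $x^0$ the law of $g$ is rotationally symmetric in $e^\perp$, which is assumption (8) of [12]. We put $d:=n-m-2$ and assume

$$d=n^{\alpha+o(1)},\qquad 0<\alpha<1/2.$$

The runs depend only on $L\cap e^\perp$ and the direction of the initial $g$ in that subspace. The orthogonal group of $e^\perp$ is transitive on such pairs, so they have only one invariant law. We may therefore take

$$L=\mathrm{span}(e,\,h,\,\text{columns of }B),\qquad c=h+\nu e,\tag{4}$$

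where $h\in\mathbb R^n$ and $B\in\mathbb R^{n\times d}$ have independent standard normal entries and $\nu$ makes the optimal value zero. The rows of $B$ are $b_j^T$.

Write $\ell:=\ln n$ and $\rho:=d/n$. We use $U\lesssim V$ to mean $U\le\ell^CV$, and $U\ll V$ to mean $U\le n^{-1/C}V$, for some constant $C$ and all large $n$. No constant depends on the run or the iteration. Unmarked norms are Euclidean or operator norms. The assertions of Sections 2–4 hold with probability tending to one, and the rest of the argument is deterministic.

We need three standard estimates [14].

- The singular values of a $p\times p'$ standard normal matrix, $p\ge p'$, are $\sqrt p+O(\sqrt{p'})$ with probability $1-O(\exp(-p'))$.
- A sum of $n$ independent centered variables of subexponential norm at most one is $O(\sqrt{ny})$ with probability at least $1-2\exp(-y)$, for $y\le n$ (Bernstein's inequality).
- We have $|b_j^Tw|\le\ell\|w\|$ simultaneously for polynomially many pairs in which $w$ is independent of $b_j$ (the normal tail bound).

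In particular,

$$[e,h,B]/\sqrt n\ \text{ has singular values }1+O(\sqrt\rho),\qquad \|h\|_\infty\le2\sqrt\ell,\qquad \max_j\|b_j\|\le2\sqrt d.\tag{5}$$

Let $G:=[h,B]$. For a fixed unit $v$ we have $\|Gv\|_1\ge0.7n$ with probability $1-\exp(-\Omega(n))$. A $0.1$-net of the sphere then gives $\|Gv\|_1\ge n\|v\|/2$ for all $v$. If $x=ae+Gv\ge0$, it follows that

$$n\|v\|/2-n|a|\le\|x\|_1=e^Tx=na+o(n)\|v\|.$$

Hence every nonzero $x\ge0$ in $L$ is a positive multiple of a unique point

$$x(\tau,z):=e-\tau h+Bz,\qquad\text{and}\quad\|(\tau,z)\|=O(1).\tag{6}$$

We represent all iterates in this way. The inequalities $x(\tau,z)\ge0$ are the Gaussian case of Borgwardt's model [4]. Let $\tau_{\max}$ be the largest feasible $\tau$. By (5), $h^Tx/e^Tx=-\tau+O(\sqrt\rho)$, so

$$\nu=\tau_{\max}+O(\sqrt\rho),\qquad c^Tx/e^Tx=\tau_{\max}-\tau+O(\sqrt\rho).\tag{7}$$

For fixed $0<\kappa<\alpha$ define

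$$N:=n^\kappa,\qquad\bar\tau:=(2(1-\kappa)\ell)^{-1/2},\qquad T:=\{j:\bar\tau h_j\ge1-1/\ell\}.$$

Then $\bar\tau\|h\|_\infty\le2$, and the usual estimates of normal tails give

$$|T|=O(N),\qquad\#\{j:\bar\tau h_j\ge1+1/\ell\}\ge N/\ell,\qquad\#\{j:\bar\tau h_j>1/2\}\ll n.\tag{8}$$

Take $z=(3/d)\sum_{i\in T}b_i$. By the normal tail bound, $b_j^Tz=3+o(1)$ for $j\in T$ and $|b_j^Tz|\ll1$ otherwise. So $x(\bar\tau,z)\ge0$, and $\tau_{\max}\ge\bar\tau$ for every fixed $\kappa<\alpha$.

Conversely, consider the $4d$ indices with largest $h_j$. These have $h_j\ge(1-o(1))\sqrt{2(1-\alpha)\ell}$. By Wendel's theorem [15], their vectors $b_j$ lie in a half-space through the origin with probability $2^{1-4d}\sum_{i<d}\binom{4d-1}{i}\to0$. So some convex combination of these $b_j$ vanishes, and the same combination of the inequalities $x_j\ge0$ bounds $\tau$ above. Thus $\tau_{\max}=(1+o(1))(2(1-\alpha)\ell)^{-1/2}$. With (7), this gives

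$$\frac{c^Tx/e^Tx}{c^Te/n}=1-\frac{\tau}{\tau_{\max}}+o(1),\qquad\frac{\bar\tau}{\tau_{\max}}\to\Big(\frac{1-\alpha}{1-\kappa}\Big)^{1/2}.\tag{9}$$

Precision $2^{-q}$ therefore requires $\tau>\bar\tau$ if $\kappa<\kappa_q$, and is implied by $\tau\ge\bar\tau$ if $\kappa>\kappa_q$.

From now on fix $0<\kappa<\kappa_{\max}$, and put $\delta:=1/N$ and $\omega:=\sqrt{N/d}$. Our restrictions on $\alpha$ and $\kappa$ give

$$\omega\ll1,\qquad\sqrt\rho\ll\delta,\qquad d\ll\sqrt n.\tag{10}$$

## 3. Probabilistic Analysis of the Nearly Binding Constraints

In this section $h$ stands for $h_T$, and $e$ has length $|T|$. Put $E:=B_TB_T^T/d-I$, so that $\|E\|=O(\omega)$. Write $\xi_-:=\max\{-\xi,0\}$ componentwise.

The map $\xi\mapsto e-\tau h+E\xi_-$ is a contraction. Let $\xi^*$ be its fixed point, and let $D$ be the diagonal indicator matrix of $\{j:\xi_j^*<0\}$. Define

$$\pi^*:=\xi^*_-,\qquad z^*:=B_T^T\pi^*/d,\qquad\psi:=(I+ED)^{-1}h,\qquad\dot z^*:=B_T^TD\psi/d.$$

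Here $z^*$ is the shortest $z$ satisfying the constraints in $T$. The number $\xi_j^*$ is the $j$th slack when positive, and minus the $j$th multiplier when negative. Between breakpoints, $-\psi$ and $\dot z^*$ are the derivatives of $\xi^*$ and $z^*$.

We use these quantities only at $n+1$ equally spaced grid points of $[0,\bar\tau]$. At other $\tau$ they denote their values at the nearest grid point $\hat\tau$. The contraction property shows that $\|\pi^*\|+\|\psi\|\lesssim\sqrt N$, so $\|z^*\|+\|\dot z^*\|\lesssim\omega$. It also shows that $\xi^*$ changes by $O(\|h\|/n)\ll\delta$ between neighboring grid points.

**Lemma 1.** *At every grid point:*

*(a) $\#\{j\in T:|\xi_j^*|\le s\}\lesssim Ns$ for all $s\ge\delta$;*

*(b) $\|\psi-h\|_\infty\lesssim\omega$.*

*Proof.* Condition on the set $T$. The $h_j$, $j\in T$, are then independent truncated normal variables with density $O(\sqrt\ell)$, independent of $B$.

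For $J\subseteq T$, let $I_J$ be the diagonal indicator matrix of $J$, and let $\xi^J$ solve $\xi=e-\tau h+E(I-I_J)\xi_-$. Its components outside $J$ do not involve $(h_j,b_j)$ for $j\in J$. Subtracting the two fixed-point equations gives

$$\|\xi^*-\xi^J\|\le2\|E\|\,\|\xi^*_J\|.\tag{11}$$

(a) If $\tau<1/(4\sqrt\ell)$, then $\xi^*=e-\tau h\ge e/2$, and the claim follows from $|T|=O(N)$. So suppose $\tau\ge1/(4\sqrt\ell)$.

If $|J|=p$ and $|\xi_j^*|\le s$ on $J$, then (11) gives $\|\xi^J_J\|\le2s\sqrt p$. Given $B_T$ and $h_{T\setminus J}$, the components of $\xi^J_J$ are independent with densities $O(\ell)$. A ball of radius $2s\sqrt p$ in $\mathbb R^p$ has volume at most $(Cs)^p$. Hence the probability that such a $J$ exists is at most

$$\binom{|T|}{p}(C's\ell)^p\le(C''Ns\ell/p)^p.$$

For $p=\lceil\ell^2Ns\rceil$ this is at most $2^{-\ell^2}$. Take a union bound over the grid and over $s=\delta,2\delta,4\delta,\dots$ up to $2$. Larger $s$ need only $|T|=O(N)$.

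(b) Fix $j$. Let $\xi':=\xi^{\{j\}}$, and let $D'$ be the indicator matrix of $\{i\ne j:\xi_i'<0\}$. Put

$$R:=(I+ED')^{-1}E=E(I+D'E)^{-1},\qquad\psi':=(I+ED')^{-1}h=h-RD'h.$$

The matrix $R$ is symmetric, with norm $O(\omega)$.

If $v_j=0$ and $v$ does not involve $b_j$, the normal tail bound gives $|(Ev)_j|=|b_j^TB_T^Tv|/d\lesssim\|v\|/\sqrt d$. This applies to $(I+D'E)^{-1}e_i$ for $i\ne j$, to $(I+D'E)^{-1}D'h$, and to $D'\xi'$. Each of these is computed without row and column $j$ of $E$. Therefore

$$|R_{ij}|\lesssim d^{-1/2}\ \ (i\ne j),\qquad|\psi'_j-h_j|\lesssim\omega,\qquad|\xi'_j|=O(1),\tag{12}$$

simultaneously for all $j$ and all grid points. By (11), also $|\xi_j^*|=O(1)$.

Subtracting the defining equations yields

$$\xi^*-\xi'=-R(D-D')\xi^*,\qquad\psi-\psi'=-R(D-D')\psi.\tag{13}$$

Let $Z:=\{i\ne j:D_{ii}\ne D'_{ii}\}$. For $i\in Z$ we have $|\xi_i^*|\le|\xi_i^*-\xi_i'|$. So (12) and (13) give

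$$\|\xi_Z^*\|\le\|R\|\,\|\xi^*_Z\|+\|R_{Zj}\|\,|\xi_j^*|,\qquad\text{whence}\quad\|\xi_Z^*\|\lesssim\sqrt{|Z|/d}.$$

At least half of the indices in $Z$ thus have $|\xi_i^*|\lesssim d^{-1/2}$. By (a), $|Z|\lesssim1+N/\sqrt d$.

The second identity in (13) now gives

$$|\psi_j-h_j|\lesssim\omega+(|Z|/\sqrt d+\omega)\|\psi\|_\infty\lesssim\omega(1+\|\psi\|_\infty).$$

Maximizing over $j$ and using $\omega\ll1$ proves (b). ∎

## 4. Probabilistic Analysis of the Remaining Constraints

Condition on $h$ and $B_T$. The vectors $b_j$, $j\notin T$, are still independent and standard normal. Their fluctuations must be measured more finely than by the Euclidean norm.

Let $V$ consist of the coordinate vectors of $\mathbb R^d$ and the vectors $B_T^T(I+DE)^{-1}e_j/\sqrt d$, for all $j\in T$ and all grid points. These are polynomially many fixed vectors of length at most $2$. With $\|w\|_V:=\max_{v\in V}|v^Tw|$, we have

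$$\|w\|\le\sqrt d\,\|w\|_V,\qquad\|(I+ED)^{-1}B_Tw\|_\infty\le\sqrt d\,\|w\|_V.\tag{14}$$

Call $x=x(\tau,z)$ *close* if $0\le\tau\le\bar\tau$ and $\|z-z^*\|\le d^{-1/2}\ell^{-2}$. The normal tail bound gives $|b_j^Tz^*|+|b_j^T\dot z^*|\lesssim\omega$ for $j\notin T$. So at a close point $|b_j^Tz|\le1/(2\ell)$ for these $j$, and

$$\frac1{2\ell}\le x_j\le4\quad(j\notin T),\qquad\sum_{j\notin T}\frac{1+h_j^2}{x_j^3}=O(n).\tag{15}$$

The last bound holds because $x_j\ge1/3$ except on the third set in (8), where each term is $\lesssim1$.

**Lemma 2.** *Fix $C_0$. Simultaneously for all close points and all $\dot z,\beta,t,t'$ with $\|\dot z\|,|\beta|,|t|,|t'|\le C_0$, the vector*

$$F:=\frac1n\sum_{j\notin T}b_j\Big(\frac{b_j^T\dot z-h_j}{x_j^2}-\frac{\beta}{x_j}\Big)+\frac1nB^T(th+t'e)$$

*can be written as $F=\mu(\dot z-\gamma z-w)$, where $\mu=\Theta(1)$, $\gamma=O(1)$, and*

$$\|w\|_V\lesssim n^{-1/2}\big(1+\sqrt d\,\|\dot z-\dot z^*\|\big).$$

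*Proof.* Consider first the last term of $F$. The rows outside $T$ contribute $\lesssim n^{-1/2}$ to its $V$-norm, by the normal tail bound. Those in $T$ contribute $\lesssim\sqrt{dN}/n\ll n^{-1/2}$. So this term can be absorbed in $w$.

In the sum, replace $x_j$ by $\tilde x_j:=1-\tau h_j+\chi(b_j^Tz)$, where $\chi$ clips its argument to $[-1/(2\ell),1/(2\ell)]$. This changes nothing at close points, and $\tilde x_j$ always satisfies (15).

For fixed parameters, each summand has the form $b_j\Phi_j(b_j^Tz,b_j^T\dot z)$. Gaussian integration by parts gives its mean as $z\,\mathbb E\,\partial_1\Phi_j+\dot z\,\mathbb E\,\partial_2\Phi_j$, where

$$\partial_2\Phi_j=\tilde x_j^{-2},\qquad|\partial_1\Phi_j|\le2(|b_j^T\dot z|+|h_j|)\tilde x_j^{-3}+|\beta|\tilde x_j^{-2}.$$

By (15), the mean of the normalized sum is $\mu(\dot z-\gamma z)$ with $\mu=\Theta(1)$ and $\gamma=O(1)$.

It remains to bound the fluctuation. Fix $v\in V$ and a grid point. We may multiply the $j$th summand by the indicator of $|b_j^Tv|\le\ell$. With high probability all these indicators equal one, and the means change by less than any power of $1/n$. Split the inner product of the summand with $v$ into three parts:

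1. its value at $(z^*,\dot z^*)$;
2. the change when $z^*$ is replaced by $z$;
3. the remainder $(b_j^Tv)\,b_j^T(\dot z-\dot z^*)/\tilde x_j^2$.

The second part is $\lesssim(1+|b_j^T\dot z^*|)\,|b_j^T(z-z^*)|$ in magnitude. So the three parts have subexponential norms $\lesssim1$, $\lesssim d^{-1/2}$ and $\lesssim\|\dot z-\dot z^*\|$. In the third we may normalize $\dot z-\dot z^*$ to unit length.

The first part depends only on the parameters $\tau,\beta$, and the others depend on $O(d)$ parameters. By (5), all parts and their means are $n^{O(1)}$-Lipschitz in the parameters. Apply Bernstein's inequality on nets of mesh $n^{-C}$, with $y=\ell^2$ for the first part and $y=d\ell^2$ for the others. The three averages deviate from their means by $\lesssim n^{-1/2}$, $\lesssim n^{-1/2}$ and $\lesssim\sqrt{d/n}\,\|\dot z-\dot z^*\|$, respectively. A union bound over $V$ and the grid completes the proof. ∎

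## 5. Analysis of a Sequence of Iterations

We first express one step in the coordinates (6), using $\tau$ as time.

**Lemma 3.** *Let $x$ be close, with $0<x_j\le2$ for $j\in T$. For either algorithm the next iterate is $x^+=x+\sigma\dot x$, where $\sigma>0$, $\dot x=-h+B\dot z$, and*

$$B^T(X^{-2}\dot x-\beta X^{-1}e+th+t'e)=0.\tag{16}$$

*Here $\|\dot z\|,|\beta|,|t|,|t'|$ are at most a constant $C_0$. Moreover, $\|u\|=\Theta(\sqrt n)$ and*

$$\min_j x_j^+/x_j=(1-\lambda)(1+O(\sigma)).\tag{17}$$

*Proof.* By (7), $\nu=o(1)$ and $c^Tx=o(n)$. Also $\|u\|\le\|Xc\|=O(\sqrt n)$.

For the reverse bound, let $y:=h-Bz_1$, where $z_1:=B_T^T(I+E)^{-1}h_T/d$. Then $y\in L$, $y_T=0$ and $\|z_1\|\lesssim\omega$. By (5) and (15), $c^Ty=(1+o(1))n$ and $\|X^{-1}y\|=O(\sqrt n)$. Hence

$$\|u\|\ge c^Ty/\|X^{-1}y\|=\Omega(\sqrt n).$$

For affine scaling, use $y-(e^Ty/e^Tx)x$ in place of $y$. Since $e^Ty=o(n)$, the same estimates hold.

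Write $\Delta:=-Xu=-\beta_0x-ah+Bz_0$. As $\|\Delta\|=O(\sqrt n)$, (5) shows that $\beta_0$, $a$ and $\|z_0\|$ are $O(1)$. Then $-\|u\|^2=c^T\Delta=-an+o(n)$, so $a=\Theta(1)$. Put $\dot z:=z_0/a$, so that $\dot x=(\Delta+\beta_0x)/a$.

By the definition of $u$, the vector $c+\nu'e-X^{-1}u$ is orthogonal to $L$ for some $\nu'$, which is zero for Karmarkar's algorithm. Its inner product with $x$ gives $\nu'e^Tx=e^Tu-c^Tx$, so $\nu'=O(1)$ in either case. Multiplying the vector by $B^T/a$ gives (16), with $\beta=\beta_0/a$, $t=1/a$ and $t'=(\nu+\nu')/a$.

Finally, let $s:=\lambda/g_{\max}$ and $\beta_1:=\bar u-\beta_0=O(1)$. The point (3) equals $(1+s\beta_1)x+sa\dot x$. Its coefficient $1+s\beta_1$ on $e$ is positive by (6). Dividing by it gives $\sigma=sa/(1+s\beta_1)>0$. Since $1/(1+s\beta_1)=1-\sigma\beta_1/a$, (17) follows. ∎

Join consecutive iterates by segments, and stop this path when $\tau$ reaches $\bar\tau$. The total length $\sum\sigma$ is then at most $\bar\tau=o(1)$. Along the path we maintain a decomposition

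$$z=B_T^T\pi/d+\zeta,$$

starting from $\pi=0$ and $\zeta=0$. At an iterate to which Lemma 3 applies, take $\mu,\gamma,w$ from Lemma 2, put $\rho':=\rho/\mu$, and define

$$\dot\pi_j:=\gamma\pi_j+\rho'\Big(\frac{\beta}{x_j}-\frac{\dot x_j}{x_j^2}\Big)\quad(j\in T),\qquad\dot\zeta:=\gamma\zeta+w.\tag{18}$$

Equation (16) says precisely that $\dot z=B_T^T\dot\pi/d+\dot\zeta$. We let $\pi$ and $\zeta$ move at these constant rates during the step. The counterpart of $\xi^*$ is

$$\xi:=x_T-\pi=e-\tau h_T+E\pi+B_T\zeta.\tag{19}$$

**Lemma 4.** *For every run, at every point of the stopped path,*

$$0\le\pi_j\le\ell\rho/x_j\ \text{ and }\ x_j\le2\quad(j\in T),\qquad(N\sqrt d+d)\|\zeta\|_V\le\ell^{-3},\tag{20}$$

$$\|\xi-\xi^*\|_\infty\le\delta.\tag{21}$$

*Every such point is close, and on every step*

$$\|\dot\xi+h_T\|_\infty\lesssim\omega,\qquad\sqrt d\,\|\dot z-\dot z^*\|\lesssim1,\tag{22}$$

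*where $\dot z^*$ is evaluated at the start of the step.*

*Proof.* Conditions (20) and (21) hold at $x^0$. We proceed by induction, in three parts.

*(i) Position.* Suppose (20) and (21) hold at some point. Put $\phi_j:=\min\{1,\delta/|\xi_j^*|\}$. Summing Lemma 1(a) over dyadic values of $s$ gives $\|\phi\|\lesssim1$.

If $|\xi_j^*|>2\delta$, then $\xi_j=x_j-\pi_j$ has the sign of $\xi_j^*$ and at least half its magnitude. The larger of $x_j,\pi_j$ is then at least $|\xi_j^*|/2$, and the smaller is at most $2\ell\rho/|\xi_j^*|$. In any case the smaller is at most $\sqrt{\ell\rho}$. Since $\rho\ll\delta^2$, for any $\rho'=\Theta(\rho)$ we obtain

$$\min\{x_j,\pi_j\}=O(\delta\phi_j),\qquad|D_{jj}-\theta_j|=O(\phi_j),\qquad\text{where }\ \theta_j:=\frac{\rho'}{\rho'+x_j^2}.\tag{23}$$

Let $\eta:=\xi-\xi^*$. Because $\pi=\xi_-+\min\{x_T,\pi\}$ and $\pi^*=-D\xi^*$, we have

$$\pi-\pi^*=-D\eta+r_0,\qquad r_0:=\min\{x_T,\pi\}+(\xi_-+D\xi).$$

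The vector $\xi_-+D\xi$ has entries at most $\delta$ in magnitude, and vanishes where $|\xi_j^*|>\delta$. Thus $\|r_0\|\lesssim\delta$. By (19),

$$\eta=(I+ED)^{-1}\big(Er_0-(\tau-\hat\tau)h_T+B_T\zeta\big).$$

The first two terms contribute $\lesssim\omega\delta+\sqrt N/n\ll\delta$. By (14) and (20), the third contributes at most $\delta\ell^{-3}$ to each component. So in fact $\|\eta\|_\infty\le\delta/2$.

Also $\|\pi-\pi^*\|\lesssim\delta\sqrt N\ll1$. Hence

$$\|z-z^*\|\le2\|\pi-\pi^*\|/\sqrt d+\sqrt d\,\|\zeta\|_V\le d^{-1/2}\ell^{-2},$$

and the point is close.

*(ii) Direction.* Suppose (20) and (21) hold up to an iterate with $\tau<\bar\tau$, and (22) holds on all earlier steps. By (i), Lemmas 2 and 3 apply. Substituting $\dot x_j=\dot\xi_j+\dot\pi_j$ in (18) and solving gives

$$\begin{aligned}\dot\pi_j&=-\theta_j\dot\xi_j+(1-\theta_j)\gamma\pi_j+\theta_j\beta x_j,\\ \dot x_j&=(1-\theta_j)(\dot\xi_j+\gamma\pi_j)+\theta_j\beta x_j.\end{aligned}\tag{24}$$

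By (20), both $(1-\theta_j)\pi_j$ and $\theta_jx_j$ are $\lesssim\sqrt\rho$. Put $Y:=\|\dot\xi+\psi\|$. Then (23), (24) and $\|\psi\|_\infty\lesssim1$ show that

$$\dot\pi=-D\dot\xi+r,\qquad\|r\|\lesssim\|\dot\xi\|_\infty+\sqrt{N\rho}\lesssim1+Y.$$

Differentiating (19), and using the definitions of $\psi$ and $\dot z^*$, we get

$$\dot\xi+\psi=(I+ED)^{-1}(Er+B_T\dot\zeta),\qquad\dot z-\dot z^*=B_T^T\big(r-D(\dot\xi+\psi)\big)/d+\dot\zeta.$$

Put $U:=\sqrt d\,\|\dot z-\dot z^*\|$ and $W:=d\|\dot\zeta\|_V$. By (14), these two identities give

$$Y\lesssim\omega(1+Y+W),\qquad U\lesssim1+Y+W.$$

Lemma 2, (18) and (20) give

$$W\lesssim1+(d/\sqrt n)(1+U).$$

By (10), the three inequalities imply $W\lesssim1$, $U\lesssim1$ and $Y\lesssim\omega$. With Lemma 1(b), this proves (22) for the present step. Lemma 2 now gives $\|w\|_V\lesssim n^{-1/2}$.

By (22) on the earlier steps, $\xi_j\ge-2$, and so $\pi_j\le4$. Since $h_j=\Theta(\sqrt\ell)$ on $T$, we have $\dot\xi_j+\gamma\pi_j<0$ and $-\dot\xi_j+\beta x_j>0$. Hence (24) yields

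$$\dot x_j\le C_0x_j,\qquad\dot\pi_j\ge-|\gamma|\pi_j\qquad(j\in T).\tag{25}$$

*(iii) Motion.* Move any distance $\sigma$ along the present step, without passing $\bar\tau$. By (25) and $\sum\sigma=o(1)$, $\pi$ stays nonnegative. Likewise $x_j$ is at most twice its value at any earlier iterate, and in particular at most $2$.

On each step, (18) gives

$$\pi_j^+=(1+\gamma\sigma)\pi_j+\rho'\Big(\frac{\beta\sigma}{x_j}+\frac{x_j-x_j^+}{x_j^2}\Big).\tag{26}$$

The last fraction is at most $\max\{0,\,1/x_j^+-1/x_j\}$. Let $x_j^{\rm end}$ be the value at the point we have reached. All earlier values of $1/x_j$ are at most $2/x_j^{\rm end}$. By (25), a step decreases $1/x_j$ by at most $C_0\sigma/x_j^+$. So the increases of $1/x_j$ total $O(1/x_j^{\rm end})$, and so do the terms $|\beta|\sigma/x_j$. Since $\prod(1+|\gamma|\sigma)\le2$, iterating (26) gives $\pi_j^{\rm end}=O(\rho/x_j^{\rm end})$.

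Similarly, iterating $\zeta^+=(1+\gamma\sigma)\zeta+\sigma w$ gives $\|\zeta\|_V\lesssim n^{-1/2}$. In view of (10), (20) holds throughout the step.

Along the step, $\|\xi-\xi^*\|_\infty$ is continuous except for finitely many jumps of size $\ll\delta$. By (i), whenever it is at most $\delta$ it is at most $\delta/2$. So (21) also holds throughout the step, and the induction is complete. ∎

We can now count iterations. Suppose a run reaches $\bar\tau$. By (8), at least $N/\ell$ indices have $\bar\tau h_j\ge1+1/\ell$. For each of them, (22) shows that $\xi_j$ falls from $1$ to a negative value. So some step starts with $\xi_j>\delta$ and ends with $\xi_j^+\le\delta$.

At the start of that step, $x_j\ge\xi_j>\delta$. Since $x_j^+>0$, the last fraction in (26) is at most $1/x_j$. Therefore

$$\pi_j^+=O(\ell\rho/\delta)\le\delta,\qquad\text{so}\qquad-\delta\le\xi_j^+\le\delta.$$

By (21), $|\xi_j^*|\le2\delta$ at the end of the step. Lemma 1(a) allows only $\lesssim1$ such indices for any one step, however long it is. The number of steps is thus at least $N/\ell^C$.

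Take $\kappa$ just below $\min\{\kappa_q,\kappa_{\max}\}$ and apply (9). (If $\kappa_q=0$ there is nothing to prove.) This establishes our first theorem.

**Theorem 1.** *In the model of Section 2, let $n-m=n^{\alpha+o(1)}$ with $0<\alpha<1/2$, and fix $q>0$ and $\epsilon>0$. With probability tending to one, every run of Karmarkar's algorithm or of the affine-scaling algorithm, whatever its step sizes, satisfies*

$$K_q\ge n^{\min\{\kappa_q,\kappa_{\max}\}-\epsilon}.$$

**Corollary 1.** *Let $\alpha=1/3$. For every $\epsilon>0$ there is a fixed $q$ such that, under any step-size rule, Karmarkar's algorithm needs at least $n^{1/3-\epsilon}$ iterations to reach precision $2^{-q}$, with probability tending to one.*

## 6. Analysis of the Step Size

We now show that the usual rules attain the exponent of Theorem 1 when $\kappa_q<\kappa_{\max}$.

Suppose first that $\lambda\ge\lambda_0>0$ at every iteration, and consider the steps that end with $\tau<\bar\tau$. By (17), each has an index $j$ with $x_j^+\le(1-\lambda_0/2)x_j$. There are three cases.

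- If $j\notin T$, then $|\dot x_j|\le|h_j|+|b_j^T\dot z^*|+2\sqrt d\,\|\dot z-\dot z^*\|\lesssim1$ by (22). Hence $|\dot x_j|/x_j\lesssim1$ by (15).
- If $j\in T$ and $x_j<\rho$, then (24) gives $|\dot x_j|/x_j\le(x_j/\rho')|\dot\xi_j+\gamma\pi_j|+C_0\lesssim1$.
- If $j\in T$ and $x_j\ge\rho$, then $\ln x_j$ drops by a constant from a value of at least $\ln\rho$.

In the first two cases $\sigma\ge\ell^{-C}$, so these account for $\lesssim1$ steps in all. By (25), $\ln x_j$ starts at zero and its increases total $o(1)$. So the third case occurs $O(\ell)$ times for each $j\in T$. Thus $\bar\tau$ is reached in $\lesssim N$ iterations.

Next consider exact line search at an iterate with $\tau<\bar\tau$. By (7) and Lemma 3, $\bar u=o(1)$ and $\|g\|^2=\|u\|^2-n\bar u^2=\Omega(n)$. The objective at $X(e-sg)$ is $n\bar u-s\|g\|^2$, and it is nonnegative at $s=1/g_{\max}$. Hence

$$g_{\max}\ge\|g\|^2/(n\bar u)>\bar u.$$

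For $sg_{\max}\le1/2$, using $e^Tg=0$, we find

$$\frac{d}{ds}f(X(e-sg))=-\frac{n\|g\|^2}{n\bar u-s\|g\|^2}+s\sum_j\frac{g_j^2}{1-sg_j}\le\|g\|^2\Big(\frac1{g_{\max}}-\frac1{\bar u}\Big)<0.$$

So exact line search takes $\lambda\ge1/2$, and the preceding count applies. (If the search has no interior minimizer, the ray ends at an optimal solution and the run finishes there.)

Taking $\kappa$ just above $\kappa_q$ and applying (9) gives the second theorem.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\kappa_q<\kappa_{\max}$, and fix $0<\lambda_0<1$. With probability tending to one,*

$$K_q\le n^{\kappa_q+\epsilon}$$

*for Karmarkar's algorithm with exact line search, and for every run of either algorithm with all $\lambda\ge\lambda_0$.*

Since $\kappa_q<\alpha$, the two theorems match whenever $\alpha\le1/3$. They also show how rarely the anticipated decrease occurs. For $k<K_q$ we have $f(x^0)-f(x^k)\le nq\ln2$, because $\sum_j\ln x_j^k\le0$ when $e^Tx^k=n$. Exact line search never increases $f$, so we obtain the following.

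**Corollary 2.** *Let $0<\alpha\le1/3$ and fix $q>0$. For Karmarkar's algorithm with exact line search or with any fixed fraction $\lambda$,*

$$\frac{\ln K_q}{\ln n}\to\kappa_q\quad\text{in probability.}$$

*With exact line search, only $O(\ln n)$ of these $K_q$ iterations reduce the potential function by $\Omega(n/\ln n)$.*

The theorems of [12] are conditional on rotational symmetry and are not contradicted. What fails is the persistence of that symmetry along the run. Our argument does not cover $\alpha\ge1/2$ or primal-dual methods, and it gives no upper bound when $\kappa_q\ge\kappa_{\max}$ or when $q$ grows with $n$.
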